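\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\MP{\mathrm{MP}}
\def\FZ{\mathrm{MP}^{\mathrm{FZ}}}
\def\cP{\mathcal P}
\def\cT{\mathcal T}
\def\cC{\mathcal C}
\def\head{\mathrm{head}}
\def\core{\mathrm{core}}

\begin{document}

\title{A polynomial-size relaxation for binary polynomial optimization\\ that implies all inequalities with $\beta$-acyclic support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many relaxations for binary polynomial optimization convexify a tractable subset of the monomials, and there can be exponentially many such subsets to choose from. We give one explicit linear program that implies every valid inequality whose support is a $\beta$-acyclic hypergraph, as well as every recursive McCormick relaxation. Its size is polynomial in the number $N$ of variables and monomials, with no assumption on the degree or the structure of the problem. More generally, one linear program of size $N^{O(k+1)}$ implies all valid inequalities whose support has nest-set gap or incidence treewidth at most $k$, even when variables may be complemented. The exponent must grow linearly with $k$. These results do not follow from the existence of compact formulations alone: we construct cubic problems with a family of supports, each having a polynomial-size extended formulation, such that every linear relaxation that is exact on all of them has size $2^{\Omega(\sqrt N)}$.
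\end{abstract}

\section{Binary polynomial optimization}

Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes. Put $N=|V|+|E|$, and let $r$ be the largest cardinality of an edge, called the \emph{rank} of $G$. For $q\subseteq V$ write $x^q=\prod_{v\in q}x_v$. We study the problem
\begin{equation}\tag{BP}\label{BP}
\max\Big\{\sum_{v\in V}c_vx_v+\sum_{e\in E}c_ex^e:\ x\in\{0,1\}^V\Big\}.
\end{equation}
Problem~\eqref{BP} is a linear program (LP) over the \emph{multilinear polytope}~\cite{DK17}
\[
\MP_G=\operatorname{conv}\big\{z\in\{0,1\}^{V\cup E}:\ z_e=\textstyle\prod_{v\in e}z_v\ \ \forall e\in E\big\}.
\]
A \emph{relaxation} is a polyhedron containing $\MP_G$. It may be given by an extended formulation, whose \emph{size} is its number of inequalities. The same relaxations apply when~\eqref{BP} has polynomial constraints.

A \emph{partial hypergraph} of $G$ is a hypergraph $H=(V,F)$ with $F\subseteq E$. The \emph{support} of an inequality is the partial hypergraph formed by the edges with a nonzero coefficient. We say that a relaxation is \emph{exact on $H$} if its projection onto the coordinates $V\cup F$ is $\MP_H$. Equivalently, it implies every valid inequality whose support is contained in $H$. We ask when one small relaxation can be exact on all tractable partial hypergraphs of $G$ at once.

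\subsection{Recursive McCormick relaxations and acyclic hypergraphs}

A \emph{recursive McCormick relaxation} (RMC) splits each monomial into a sequence of bilinear products and convexifies each product. Its strength depends on the sequence. Khajavirad~\cite{Kha23} showed that the sequence need not be chosen: the \emph{extended flower relaxation} implies every RMC, and for fixed rank one can optimize over it in polynomial time. Schutte and Walter~\cite{SW} proved that it equals the intersection of all RMCs. For unbounded rank, separating flower inequalities is NP-hard~\cite{DKS20}.

Flower inequalities capture only part of the tractable structure of $G$. A hypergraph is \emph{$\beta$-acyclic} if its nodes have an order $v_1,\dots,v_n$ such that, for each $j$, the sets $e\cap\{v_j,\dots,v_n\}$ with $v_j\in e$ form a chain under inclusion; see~\cite{Dur12} for equivalent definitions. Del Pia and Khajavirad proved that the flower relaxation equals $\MP_G$ precisely for the smaller class of $\gamma$-acyclic hypergraphs~\cite{DK18}, and that running intersection inequalities suffice for kite-free $\beta$-acyclic hypergraphs~\cite{DK21}. They then found a polynomial-size extended formulation for every $\beta$-acyclic hypergraph~\cite{DK24,DKpb}. Such formulations also exist for bounded nest-set gap~\cite{DKgap} and bounded incidence treewidth~\cite{CDD}.

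Each of these extended formulations is built from an elimination order or a tree decomposition. To use one on a general hypergraph, one must first pick a partial hypergraph, so the problem of choosing returns. The complete edge relaxation~\cite{DKcer} avoids the choice and is exact on every $\beta$-acyclic partial hypergraph, but its size is exponential in $r$. Xu and Liberti~\cite{XL} obtain polynomial-size relaxations in unbounded degree by restricting the signs of the coefficients. Their certificates can express inequalities with a single monomial of the opposite sign, such as flower inequalities, whereas an inequality with $\beta$-acyclic support can have any sign pattern. To our knowledge, no polynomial-size relaxation was known to be exact on all $\beta$-acyclic partial hypergraphs when the rank is unbounded.

\subsection{The first-zero relaxation}

Fix an arbitrary order $<$ on $V$. Let $E^+$ consist of the edges and all singletons, and let
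\[
\cP=\{\emptyset\}\cup\{a\cap b:\ a,b\in E^+\}.
\]
For $v\in p\in\cP$, put $p_{<v}=\{u\in p:u<v\}$ and $p_{\le v}=p_{<v}\cup\{v\}$. The polynomial $\pi_{p,v}=x^{p_{<v}}(1-x_v)$ indicates that $v$ is the first zero of $x$ in $p$. For $g\subseteq f$, the inequality $x^g-x^f\ge0$ holds at binary points. Multiplying it by $\pi_{p,v}$ or by $x^p$, and replacing each monomial $x^q$ by a variable $z_q$, gives
\begin{equation}\label{FZ}
\begin{aligned}
& z_{g\cup p_{<v}}-z_{g\cup p_{\le v}}\ \ge\ z_{f\cup p_{<v}}-z_{f\cup p_{\le v}} && \forall p,f,g\in\cP,\ g\subseteq f,\ \forall v\in p,\\
& z_{g\cup p}\ \ge\ z_{f\cup p} && \forall p,f,g\in\cP,\ g\subseteq f,\\
& z_\emptyset=1,\qquad z_p\ge0 && \forall p\in\cP .
\end{aligned}
\end{equation}
The \emph{first-zero relaxation} $\FZ_G$ is the projection of~\eqref{FZ} onto the coordinates $V\cup E$, where $z_v=z_{\{v\}}$. System~\eqref{FZ} has $O(rN^6)$ inequalities, each with at most four terms. Multiplying and linearizing is the method of Sherali and Adams~\cite{SA90}. The use of a few products of high degree, arising from a disjunction over the variables of a constraint, goes back to Bienstock and Zuckerberg~\cite{BZ04}.

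\begin{theorem}\label{th1}
For every hypergraph $G$, the relaxation $\FZ_G$ is exact on every $\beta$-acyclic partial hypergraph of $G$.
\end{theorem}

The order $<$ is unrelated to the elimination orders of these partial hypergraphs. In Proposition~\ref{p:tree} we also check that $\FZ_G$ implies all RMCs.

\subsection{Complemented variables and hypergraphs with cycles}\label{s:gen}

A \emph{term} $t$ is a $0/1$ assignment to a nonempty subset of $V$, called its \emph{domain}. It represents the product of variables and complemented variables that equals one when $x$ extends $t$. Let $\cT$ be a set of terms that contains $x_v=1$ for each $v\in V$. In this setting $N=|\cT|$, the edges of $G$ are the domains with at least two nodes, and $\MP_G$ is replaced by the \emph{pseudo-Boolean polytope}~\cite{DKpb}, the convex hull of the vectors of values of these products. Exactness on $H=(V,F)$ now refers to the coordinates of all terms whose domain is in $F^+$, the set consisting of $F$ and the singletons.

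The hypergraph $H$ has \emph{nest-set gap} at most $k$~\cite{DKgap} if $V$ has a partition into \emph{blocks} $S_1,\dots,S_m$ with the following properties, where $V_j=S_j\cup\dots\cup S_m$ and $V_{m+1}=\emptyset$:
\begin{itemize}
\item[(N1)] if $f,h\in F$ both meet $S_j$, then one of $f\cap V_{j+1}$ and $h\cap V_{j+1}$ contains the other;
\item[(N2)] if $f\in F$ meets $S_j$ and $|f\cap V_j|\ge2$, then $|S_j\setminus f|\le k$.
\end{itemize}
A $\beta$-acyclic hypergraph satisfies these conditions with $k=0$ and blocks of size one. Bounded nest-set width~\cite{Lan23} is the case of blocks of bounded size. The \emph{incidence treewidth} of $H$ is the treewidth of the bipartite graph that joins each edge to its nodes.

\paragraph{The relaxation of level $k$.} Let $\cP_k=\{p\cup K:\ p\in\cP,\ K\subseteq V,\ |K|\le2k\}$. For $q\subseteq V$, let $\Sigma^k(q)$ be the set of assignments to $q$ that become a restriction of some term after deleting at most $k$ nodes. Given a binary point $x$, read its coordinates in $q$ in the order $<$. Stop when $q$ is exhausted, or as soon as the values read do not extend to a member of $\Sigma^k(q)$. Let $W^k_q(x)$ be the partial assignment that was read. Partitions of this kind are used in~\cite{AADK} to remove given vertices from a $0/1$ polytope.

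The function $W^k_q$ takes at most $(|q|+1)|\Sigma^k(q)|+1$ values. Every member of $\Sigma^k(q)$ is one of them, and two distinct values disagree at some node. The sets $\{x:W^k_q(x)=w\}$ with $q\in\cP_k$ are subcubes, which we call \emph{leaves of level $k$}.

Let $\cC_k$ consist of all nonempty intersections of at most four leaves of level $k$, and of at most $k+1$ leaves of level $0$. This family has $N^{O(k+1)}$ members. It contains the whole cube $\Omega=\{0,1\}^V$ and, for each term $t$, the set $C_t$ of points extending $t$. Define $Q_k$ as the set of $z\in\mathbb R^{\cT}$ for which there are $y,\lambda\in\mathbb R^{\cC_k}$ with
\begin{equation}\label{Qk}
y_C=\sum_{C'\in\cC_k}|C\cap C'|\,\lambda_{C'}\ \ge\ 0\quad\forall C\in\cC_k,\qquad y_\Omega=1,\qquad z_t=y_{C_t}\quad\forall t\in\cT .
\end{equation}
Each nonzero coefficient $|C\cap C'|$ is a power of two not exceeding $2^{|V|}$, and the system can be written down in time $N^{O(k+1)}$. To see that $Q_k$ is a relaxation, take $x\in\Omega$ and let $\sum_C\lambda_C\mathbf 1_C$ be the orthogonal projection of $\mathbf 1_{\{x\}}$ onto the span of the functions $\mathbf 1_C$. Then $y_C=\mathbf 1_C(x)$ for all $C\in\cC_k$.

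\begin{theorem}\label{th2}
For every set of terms and every $k\ge0$, the relaxation $Q_k$, of size $N^{O(k+1)}$, is exact on every partial hypergraph that has nest-set gap at most $k$ or incidence treewidth at most $k$.
\end{theorem}

In particular, problems with nest-set gap at most a fixed $k$ are solved in polynomial time without finding the blocks. The complexity of recognizing bounded nest-set gap is left open in~\cite{DKgap}. We have not tried to make either relaxation small enough for direct computational use.

\section{The strength of the relaxations}

\subsection{The first-zero relaxation versus recursive McCormick relaxations}

The support of a flower inequality need not be $\beta$-acyclic, so we treat these and related inequalities directly.

\begin{proposition}\label{p:tree}
Let $p,f_1,\dots,f_s,g_1,\dots,g_s\in\cP$ satisfy $p\subseteq f_1\cup\dots\cup f_s$ and $g_l\subseteq f_l$ for all $l$. Suppose that each $g_l$ is empty or contained in some $f_{l'}$ with $l'<l$. Then~\eqref{FZ} implies
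\begin{equation}\label{tree}
\sum_{l=1}^s(z_{g_l}-z_{f_l})\ \ge\ 1-z_p .
\end{equation}
Consequently, $\FZ_G$ implies the extended flower relaxation, every RMC, all running intersection inequalities~\cite{DK21}, and all spanning-tree inequalities~\cite{DD}.
\end{proposition}

\begin{proof}
For $v\in p$ put $y_v(q)=z_{q\cup p_{<v}}-z_{q\cup p_{\le v}}$. By~\eqref{FZ}, $y_v$ is nonincreasing on $\cP$ with respect to inclusion. Moreover, $y_v(q)=0$ if $v\in q$. Choose indices $l_1<\dots<l_i$ such that $g_{l_1}=\emptyset$, $g_{l_{a+1}}\subseteq f_{l_a}$ for $a<i$, and $v\in f_{l_i}$. Then
\[
\sum_{l=1}^s\big(y_v(g_l)-y_v(f_l)\big)\ \ge\ \sum_{a=1}^i\big(y_v(g_{l_a})-y_v(f_{l_a})\big)\ \ge\ y_v(\emptyset)-y_v(f_{l_i})=y_v(\emptyset).
\]
Sum over $v\in p$, use $\sum_vy_v(q)=z_q-z_{q\cup p}$, and add the inequalities $z_{g_l\cup p}-z_{f_l\cup p}\ge0$. This gives~\eqref{tree}.

The extended flower relaxation is defined by $0\le z\le1$ and the inequalities~\eqref{tree} with $p,f_l\in E^+$ and all $g_l$ empty~\cite{SW}. Here $z_p\le1$ is the case with empty center and $f_1=p$. This relaxation implies every RMC~\cite{Kha23}. Running intersection and spanning-tree inequalities are cases of~\eqref{tree} in which $p,f_l\in E^+$ and each $g_l$ is empty or a single node.
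\end{proof}

\subsection{Exactness for $\beta$-acyclicity and bounded nest-set gap}

A solution of~\eqref{FZ} or~\eqref{Qk} defines a linear functional $L$ on the real functions on $\Omega$, with $L(1)=1$. For~\eqref{FZ}, set $L(x^q)=z_q$, with arbitrary values for the monomials that do not occur. For~\eqref{Qk}, set $L(\varphi)=\sum_C\lambda_C\sum_{x\in C}\varphi(x)$. Write $L[C]=L(\mathbf 1_C)$. Theorem~\ref{th1} and the first part of Theorem~\ref{th2} both follow from the next statement.

\begin{proposition}\label{p:main}
Let $H=(V,F)$ be a partial hypergraph of $G$. Assume one of the following:
\begin{itemize}
\item[(a)] $H$ has nest-set gap at most $k$, and $L$ comes from a solution of~\eqref{Qk};
\item[(b)] no variable is complemented, $H$ is $\beta$-acyclic, and $L$ comes from a solution of~\eqref{FZ}.
\end{itemize}
Then some probability distribution $\mu$ on $\Omega$ satisfies $\mu[C_t]=L[C_t]$ for every term $t$ with domain in $F^+$.
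\end{proposition}

We start from independent variables and repair the distribution one edge at a time, using a single operation.

\paragraph{Recoupling.} Let $\rho$ be a distribution on $\Omega$, let $P_1,\dots,P_i$ partition $V$, and let $\varphi_a$ be a function of the coordinates in $P_a$. Suppose that we are given a joint law for $(\varphi_1,\dots,\varphi_i)$ whose marginals are those under $\rho$. Draw values from this law. Then draw the parts independently, each from its marginal under $\rho$ conditioned on the value of $\varphi_a$. The new distribution has the prescribed joint law, and it has the old marginal on every part. We apply this operation to $\mu$ conditioned on an event, leaving $\mu$ unchanged outside that event. Building a distribution from successive conditional couplings is familiar from the vine construction in probability~\cite{BC02}.

\begin{example}
Let $e=f\cup h$ and $g=f\cap h$. Suppose that $V\setminus g$ splits into two parts, containing $f\setminus g$ and $h\setminus g$ respectively, and that no edge other than $e$ meets both parts. Let $\mu$ have the desired expectations $z$ on $f$, $g$, $h$ and all edges other than $e$. Recoupling $x^f$ and $x^h$ on the event $x^g=1$ preserves these expectations. It can give $x^e$ any expectation between $\max\{0,z_f+z_h-z_g\}$ and $\min\{z_f,z_h\}$.
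\end{example}

The difficulty is that sets such as $f\cap V_j$ depend on the blocks, which the relaxation does not know. We must arrange the repairs so that $L$ is consulted only about sets in $\cP_k$.

\begin{proof}[Proof of Proposition~\ref{p:main}]
Fix blocks satisfying (N1) and (N2). In case~(b), take $k=0$ and blocks of size one. In this proof all members of $F^+$ are called edges. A function $\varphi$ on $\Omega$ is \emph{correct} if $\mu[\varphi=\alpha]=L[\varphi=\alpha]$ for every value $\alpha$.

\medskip\noindent\textbf{Atoms and cells.}
Define a linear order $\prec$ on the edges. The singletons come first. The other edges follow in lexicographic order of the vectors $(|f\cap V_m|,\dots,|f\cap V_1|)$, with ties broken arbitrarily. This order and Claim~\ref{c:cut} below adapt the structure that Capelli~\cite{Cap17} uses for $\beta$-acyclic formulas.

Suppose that $f$ meets $S_j$. The \emph{atom} of $f$ in $S_j$ is the whole block $S_j$ if $|f\cap V_j|\ge2$, and is the singleton $f\cap S_j$ otherwise. By (N2), at most $k$ nodes of an atom of $f$ lie outside $f$. The atoms of $f$ are ordered by their blocks, and $\bar f$ denotes their union. A \emph{tail} of $f$ is a nonempty set of the form $\bar f\cap V_j$. In case~(b), atoms are single nodes and $\bar f=f$.

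\begin{claim}\label{c:tail}
If $f\preceq h$ and $\bar f\cap\bar h$ meets $S_j$, then $f\cap V_{j+1}\subseteq h$ and $\bar f\cap V_j\subseteq\bar h$.
\end{claim}

This is clear if $|f\cap V_j|=1$, so let $|f\cap V_j|\ge2$. Both edges meet $S_j$, and so (N1) and the lexicographic order give $f\cap V_{j+1}\subseteq h$. It follows that the atoms of $f$ in later blocks lie in $\bar h$. We also have $|h\cap V_j|\ge2$: this is immediate if $h$ meets $V_{j+1}$, and otherwise it follows from the lexicographic order. Hence $S_j\subseteq\bar h$, which proves the claim.

\smallskip
Thus, for $h\succeq f$, the set $\bar f\cap\bar h$ is empty or a tail of $f$. We call these tails the \emph{cells of $f$}. A cell is always taken together with its edge, and $\bar f$ is the largest cell of $f$. The tails of $f$ are nested, so $\bar f\cap\bar h\cap\bar h'$ equals $\bar f\cap\bar h$ or $\bar f\cap\bar h'$ whenever $f\preceq h\preceq h'$. Therefore:
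\begin{equation}\label{cell}
\text{if $f\preceq h$ and $c$ is a cell of $h$, then $\bar f\cap c$ is empty or a cell of $f$.}
\end{equation}

Let $c=\bar f\cap\bar h$ be a cell of $f$, with first atom in $S_j$. Denote this atom by $\head(c)$, and put
\[
\core(c)=f\cap V_{j+1},\qquad D_c=\head(c)\cup\core(c).
\]
We have $\core(c)\subseteq f\cap h\subseteq c\cap f\subseteq D_c$. The head is an atom of $f$ and lies in an atom of $h$, so at most $2k$ of its nodes are outside $f\cap h$. Hence
\begin{equation}\label{known}
D_c\in\cP_k\qquad\text{and}\qquad c\cap f\in\cP_k .
\end{equation}

Let $\Sigma_c\subseteq\Sigma^k(D_c)$ be the set of assignments to $D_c$ that become a restriction of some term after deleting at most $k$ nodes \emph{of the head}. For each atom $A\subseteq c$ of $f$, define the following functions of $x$:
\begin{itemize}
\item if $x|_{D_c}\in\Sigma_c$, then $X_c=x|_{\core(c)}$ and $X_{c,A}=x|_{\core(c)\cup A}$; otherwise $X_c=X_{c,A}=\bot$;
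\item if $x|_{c\cap f}\in\Sigma^0(c\cap f)$, then $U_c=x|_{c\cap f}$; otherwise $U_c=\bot$.
\end{itemize}
Every extension to $D_c$ of a member of $\Sigma^0(c\cap f)$ lies in $\Sigma_c$. Therefore $U_c$ is a function of $X_{c,\head(c)}$. In case~(b), each of these functions records just the value of the monomial $x^c$.

\begin{claim}\label{c:res}
Let $c$ be a cell of $e$, and let $c'\subseteq c$ be a cell of $f\preceq e$. Then $\core(c')\subseteq\core(c)$, and whenever $X_c\ne\bot$, the value of $X_{c'}$ is the restriction of $X_c$ to $\core(c')$.
\end{claim}

The inclusion follows from Claim~\ref{c:tail}. Suppose that $x$ agrees with a term on $D_c\setminus K$, where $K\subseteq\head(c)$ and $|K|\le k$. The head of $c'$ lies in an atom $A\subseteq c$ of $e$. If $A=\head(c)$, then $x$ agrees with that term on $D_{c'}\setminus K$. Otherwise $A\cap e\subseteq\core(c)$, and $x$ agrees with it on $D_{c'}\setminus(A\setminus e)$. In both cases at most $k$ nodes are deleted, all from $\head(c')$. So $x|_{D_{c'}}\in\Sigma_{c'}$, which proves the claim.

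\medskip\noindent\textbf{The invariant.}
We process the cells edge by edge in the order $\prec$, taking the cells of one edge in increasing order of inclusion. At any stage, the \emph{owner} of a node is the largest edge that has a processed cell containing the node. We maintain:
\begin{itemize}
\item[(I)] For every processed cell $c$ of an edge $f$, the function $X_{c,A}$ is correct if $A=\head(c)$, and also if $A\subseteq c$ is an atom of $f$ whose nodes are owned by $f$.
\end{itemize}
We begin with the cells of all singletons processed. The coordinates of $\mu$ are independent, with $\mu[x_v=1]=L[x_v=1]\in[0,1]$. Then (I) holds, and every node has an owner. When all cells have been processed, $U_{\bar f}$ is correct for every edge $f$, which is the assertion of the proposition.

\medskip\noindent\textbf{The forest of a stage.}
By~\eqref{cell}, an edge with processed cells owns its largest processed cell, except possibly for the nodes in one of its cells. So the nodes it owns, if any, form consecutive atoms of that edge. We call these atoms \emph{active}; they partition $V$. By Claim~\ref{c:tail}, each atom of a processed cell lies inside an active atom.

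Let $A$ be active with owner $f$. If $A$ is not the last atom of $f$, its \emph{parent} is the active atom containing the next atom of $f$. This defines a rooted forest. Toward a root, block indices increase and owners do not decrease. Let $T_A$ be the union of $A$ and its descendants.

\begin{claim}\label{c:cut}
Let $A\subseteq S_j$ be active with owner $f$, and let $c'$ be a processed cell of $h$ that meets $T_A$. Then
\[
h\preceq f,\qquad \head(c')\subseteq T_A,\qquad c'\setminus T_A\subseteq V_{j+1},\qquad h\cap V_{j+1}\subseteq f .
\]
If $h\ne f$, then all nodes of $c'$ owned by $h$ lie in $T_A$.
\end{claim}

Let $A_0$ be the active atom containing $\head(c')$, and let $A_0,A_1,\dots$ be the path to its root. Let $A_i$ have block $S_{j_i}$ and owner $h_i$. For every $i$,
\[
h\preceq h_i,\qquad h\cap V_{j_i+1}\subseteq h_i,\qquad c'\subseteq A_0\cup\dots\cup A_i\cup(\bar h_i\cap V_{j_i+1}).
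\]
For $i=0$ this is Claim~\ref{c:tail}. The first atom of $h_i$ after $A_i$ lies in $A_{i+1}$, so Claim~\ref{c:tail} for $h_i\preceq h_{i+1}$ gives the step from $i$ to $i+1$. At the root, $\bar h_i\cap V_{j_i+1}$ is empty. Hence $c'$ is covered by the path. Since $c'$ meets $T_A$, the atom $A$ lies on the path, and the four relations follow. The atoms of the path outside $T_A$ have owners $\succeq f$, which gives the last assertion.

\smallskip
We use Claim~\ref{c:cut} in the following form. Let $c'$ be a processed cell of $h$, and let $R$ be the union of $D_{c'}$ and some atoms of $c'$ owned by $h$. Then, for $A$, $f$ and $j$ as in the claim,
\begin{equation}\label{sep}
R\cap T_A=\emptyset\qquad\text{or}\qquad R\subseteq T_A\cup(f\cap V_{j+1}),
\end{equation}
unless $h=f$ and one of the chosen atoms comes after $A$. We call this the \emph{exceptional case}.

\medskip\noindent\textbf{The inductive step.}
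Let $c$ be the next cell, and let $e$ be its edge. Owners and the forest refer to the stage before $c$ is processed. Call $X_{c',A}$ \emph{protected} if $c'\neq c$ and (I) still requires it to be correct after $c$ is processed. The protected functions are correct now. We must keep their laws and make $X_{c,A}$ correct for all atoms $A\subseteq c$ of $e$.

Let $f_1\succ\dots\succ f_s$ be the owners of the nodes of $c$, and let $O_l$ be the set of nodes of $c$ owned by $f_l$. If $f_l\ne e$, put $c_l=\bar f_l\cap c$. If $f_l=e$, let $c_l$ be the previous cell of $e$. By~\eqref{cell}, $c_l$ is a processed cell of $f_l$, and $d_l=c_l\setminus O_l$ is empty or a smaller cell of $f_l$. Put
\[
g_l=d_l\cap f_l\ \subseteq\ \core(c_l),\qquad U_l=U_{d_l},
\]
where $U_l$ is the empty assignment if $d_l=\emptyset$. Each $U_l$ is constant or a function of a protected function.

If $d_l\ne\emptyset$, its head lies in an active atom $B_l\subseteq O_{l'}$ for some $l'<l$. By Claim~\ref{c:tail},
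\begin{equation}\label{par}
g_l\subseteq B_l\cup\core(c_{l'}).
\end{equation}
Let $Z_l$ be the tuple of the functions $X_{c_l,A}$ over the active atoms $A\subseteq O_l$. Either all its entries are $\bot$, and we write $Z_l=\bot$, or it amounts to an assignment to $O_l\cup g_l$.

\medskip\noindent\emph{Step 1: a target law.}
Let $W=W^k_{D_c}$. Consider the tuples
\begin{equation}\label{bags}
(W,\ X_{c_l,A})\ \text{ for } A\subseteq O_l,\qquad (W,\ X_{c_l},\ U_l),\qquad (W,\ X_{c_{l'},B_l},\ U_l)\ \text{ if } d_l\neq\emptyset,
\end{equation}
and the pairs $(W,x|_{A\setminus D_c})$ for the atoms $A\subseteq c$ of $e$. We check that $L$ assigns a probability law to each of them.

In case~(a), each is determined by at most four functions $W^k_q$ with $q\in\cP_k$. Indeed, $X_{c_l,A}$ is determined by those for $D_{c_l}$ and for $A\setminus D_{c_l}$, a set of at most $k$ nodes, while $U_l$ is determined by the one for $g_l$. These sets belong to $\cP_k$ by~\eqref{known}. So each event specifying the value of a tuple is a disjoint union of members of $\cC_k$.

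In case~(b), $W$ reports the first zero in $c\in\cP$, or that there is none. The rest of each tuple records at most two monomials $x^g,x^f$ with $g,f\in\cP$ and $g\subseteq f\subseteq c$. The indicator of each event is therefore $x^c$, or $\pi_{c,v}$ times one of $1-x^g$, $x^g-x^f$ and $x^f-x^c$. By~\eqref{FZ}, $L$ is nonnegative on all of these.

We now construct a joint law $\nu$ for symbols $W$, $U_l$, $X_{c_l}$, $X_{c_l,A}$, under which every tuple in~\eqref{bags} has its $L$-law. First draw a value $w$ of $W$ from its $L$-law. All further draws use $L$-laws conditioned on $W=w$.
\begin{itemize}
\item If $w\notin\Sigma_c$, proceed through $l=1,\dots,s$. If $d_l\neq\emptyset$, draw $U_l$ given $X_{c_{l'},B_l}$. Then draw $X_{c_l}$ given $U_l$, and draw each $X_{c_l,A}$ given $X_{c_l}$. By induction on $l$, the tuples have the required conditional laws.
\item If $w\in\Sigma_c$, set $x|_{D_c}=w$ and draw the assignments $x|_{A\setminus D_c}$ independently over the atoms $A\subseteq c$ of $e$. This gives an assignment to $c$, at which we evaluate all the functions. By Claim~\ref{c:res}, $X_{c_l}$ and $U_l$ are constant on $\{W=w\}$, and each $X_{c_l,A'}$ depends there on a single atom of $e$. So the tuples again have the required conditional laws.
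\end{itemize}
Define $X_{c,A}$ under $\nu$ to be $\bot$ in the first case, and by evaluation in the second. It then has its $L$-law too.

An empty event has $L$-value zero. Hence, almost surely under $\nu$, each tuple in~\eqref{bags} takes a value that it also takes at some binary point.

\medskip\noindent\emph{Step 2: giving each $Z_l$ its target law.}
Fix $l$, and let $A_1,\dots,A_i$ be the atoms of $O_l$ in order. Each is the parent of the preceding one, so
\[
T_{A_1},\quad T_{A_2}\setminus T_{A_1},\quad\dots,\quad T_{A_i}\setminus T_{A_{i-1}},\quad V\setminus T_{A_i}
\]
partition $V$. By (I), each $X_{c_l,A_a}$ has the same law under $\mu$ and $\nu$. For each $\sigma\ne\bot$ of positive probability, recouple $\mu$ on the event $\{X_{c_l}=\sigma\}$, using this partition, so that $(x|_{A_1},\dots,x|_{A_i})$ has its conditional law under $\nu$. The event fixes the coordinates in $\core(c_l)$ and otherwise restricts only $A_1=\head(c_l)$. The recoupled distribution is therefore still supported on it. Now $Z_l$ has its $\nu$-law.

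We claim that the laws of the protected functions, and of each $Z_a$ with $a\ne l$, have not changed. It suffices to show that on the event each of them depends on one part only. Each depends on a set $R$ of the kind considered in~\eqref{sep}.

Suppose first that the exceptional case does not arise for any of $A_1,\dots,A_i$. Apply~\eqref{sep} to the first of these atoms $A$ for which $R$ meets $T_A$, if there is one. It shows that $R\setminus\core(c_l)$ lies in one part.

In the exceptional case, the function is a protected $X_{c',A'}$, where $c'$ is a cell of $f_l$ and $A'\subseteq O_l$ is not its head. After this inductive step, $e$ owns all of $c$. Since the function is protected, we must have $f_l=e$, and so $c'\subseteq c_l$. By Claim~\ref{c:res}, $X_{c'}$ is constant on the event, and $X_{c',A'}$ depends there only on $A'$. This proves the claim.

We carry out this step for $l=1,\dots,s$ in turn.

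\medskip\noindent\emph{Step 3: joining $Z_1,\dots,Z_s$.}
Put $Y_l=(Z_1,\dots,Z_l)$ if none of these is $\bot$ and some $\sigma\in\Sigma_c$ agrees with each of them on their common nodes. Otherwise put $Y_l=\bot$. Then $Y_l$ is a function of $(Y_{l-1},Z_l)$, and $Y_1$ already has its $\nu$-law. Suppose that $Y_{l-1},Z_l,\dots,Z_s$ each have their $\nu$-law. We give $Y_l$ its $\nu$-law while preserving the laws of $Z_{l+1},\dots,Z_s$ and of the protected functions.

A value of $Z_l$ other than $\bot$ determines $U_l$, and forces $U_l\ne\bot$, because $g_l\subseteq\core(c_l)$. By~\eqref{par}, a value of $Y_{l-1}$ other than $\bot$ also determines $U_l$. These rules hold at every binary point. By the last sentence of Step~1, the same rules hold almost surely under $\nu$. Consequently, the law of each pair $(U_l,Z_l)$ and $(U_l,Y_{l-1})$ is determined by its two marginals, the entries for $\bot$ being obtained by subtraction. Since $U_l$ is correct, each pair has the same law under $\mu$ and $\nu$.

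Let $A\subseteq S_j$ be the last atom of $O_l$. Then $f_l\cap V_{j+1}=g_l$, and $f_l$ owns no later atom. So~\eqref{sep} holds without exception, and $Z_l$ depends only on $T_A\cup g_l$. By Claim~\ref{c:cut}, the cells $c_1,\dots,c_{l-1}$ miss $T_A$, so $Y_{l-1}$ depends only on $V\setminus T_A$.

For each $\gamma\ne\bot$ of positive probability, recouple $\mu$ on the event $\{U_l=\gamma\}=\{x|_{g_l}=\gamma\}$, with parts $T_A$ and $V\setminus T_A$, so that $(Z_l,Y_{l-1})$ has its conditional law under $\nu$. On $\{U_l=\bot\}$ we have $Z_l=\bot$, so the conditional laws agree already. Thus $Y_l$ has its $\nu$-law. By~\eqref{sep}, every function whose law must be preserved depends on one part only once $x|_{g_l}$ is fixed, so its law is unchanged.

\medskip\noindent\emph{Step 4: the new cell.}
At a binary point, $X_c\ne\bot$ if and only if $Y_s\ne\bot$. One direction is Claim~\ref{c:res}, and the other holds because $O_1,\dots,O_s$ cover $c$. When $Y_s\ne\bot$, it determines $x|_c$. Hence each $X_{c,A}$ is a function of $Y_s$.

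It is the same function of $Y_s$ under $\nu$. This is clear if $w\in\Sigma_c$, since all symbols were then evaluated at one assignment. Suppose that $w\notin\Sigma_c$, and let $\sigma\in\Sigma_c$. As $w$ and $\sigma$ are distinct values of $W$, they disagree at some node $v$. This node lies in an active atom $A'\subseteq O_l$ for some $l$. The value of $(W,X_{c_l,A'})$ is attained at a binary point, so $Z_l$ is $\bot$ or disagrees with $\sigma$ at $v$. This holds for every $\sigma\in\Sigma_c$, and so $Y_s=\bot$, as required.

Since $Y_s$ has its $\nu$-law, each $X_{c,A}$ has its $\nu$-law, which is its $L$-law. This restores (I) and completes the proof.
\end{proof}

\subsection{Exactness for bounded incidence treewidth}

\begin{proof}[Completion of the proof of Theorem~\ref{th2}]
Let $L$ come from a solution of~\eqref{Qk}, and take a tree decomposition of width at most $k$ of the incidence graph of $H$. Associate the function $W^0_{\{v\}}$, which records $x_v$, with each node $v$. Associate $W^0_f$ with each $f\in F$. By the definition of $\cC_k$, the functional $L$ assigns a probability law to the functions of each bag, and these laws agree on common functions. Sampling the bags from the root downward, each conditionally on the functions it shares with its parent, gives a joint law with all these marginals.

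Let $x$ be the sampled binary point and let $w$ be the sampled value of $W^0_f$. Each $v\in f$ shares a bag with $f$, and empty events have $L$-value zero. So $x$ extends $w$ almost surely, which means that $w=W^0_f(x)$. Every term $t$ with domain $f$ is a value of $W^0_f$. Hence $x\in C_t$ with probability $L[C_t]=z_t$.
\end{proof}

\section{Limits of simultaneous exactness}

We use the following standard consequence of Farkas' lemma. Suppose that $Q$ has an extended formulation of size $s$. Form a matrix by evaluating affine functions that are nonnegative on $Q$ at points of $Q$. This matrix is a sum of at most $s+1$ nonnegative matrices of rank one.

First, the exponent in Theorem~\ref{th2} is optimal up to a constant factor. This follows from known lower bounds.

\begin{proposition}\label{p:exp}
Fix an even $k\ge2$, and let $G$ be the complete graph on $n$ nodes. A relaxation that is exact on all partial hypergraphs of nest-set gap at most $k$, or on all those of incidence treewidth at most $k$, has size $\Omega((n/\log n)^{k/4})$.
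\end{proposition}

\begin{proof}
Let $m=k+1$ and $\varphi(y)=(y_1+\dots+y_m-m/2)^2-1/4$. This function is nonnegative on $\{0,1\}^m$ and has sum-of-squares degree at least $m+1$~\cite{Gri01}. Lee, Raghavendra and Steurer~\cite{LRS15} prove that if a fixed nonnegative $\varphi$ has sum-of-squares degree $d+2$, then the matrix $(\varphi(x|_S))$, indexed by the $m$-subsets $S$ of $[n]$ and by $x\in\{0,1\}^n$, has positive semidefinite rank $\Omega((n/\log n)^{d/4})$. Its nonnegative rank is at least as large. The support of $\varphi(x|_S)\ge0$ is a clique on $k+1$ nodes, which has nest-set gap and incidence treewidth at most $k$.
\end{proof}

One might expect that any family of partial hypergraphs with compact formulations admits a compact common relaxation. We close by showing that this fails already in rank three.

\begin{theorem}\label{th3}
For every $n\ge2$ there are a hypergraph $G$ of rank three with $N=O(n^2)$, and partial hypergraphs $H_I$ for $I\subseteq[n]$, such that:
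\begin{itemize}
\item[(i)] every $\MP_{H_I}$ has an extended formulation of size $n^{O(1)}$;
\item[(ii)] every relaxation of $\MP_G$ that is exact on all $H_I$ has size at least $(3/2)^n-1$.
\end{itemize}
\end{theorem}

\begin{proof}
We name nodes by their variables. The nodes are $b_j$ for $j\in[n]$, and $a_{ij}$ for $i\in[n]$ and $0\le j\le n$. For each $i\in I$, the hypergraph $H_I$ has the edge $\{a_{ii},b_i\}$ and, for each $j\in[n]$, the edge
\[
e^I_{ij}=\begin{cases}\{a_{i,j-1},a_{ij},b_j\}&\text{if } j\in I\setminus\{i\},\\ \{a_{i,j-1},a_{ij}\}&\text{otherwise.}\end{cases}
\]
Let $G$ be the union of all $H_I$. It has $O(n^2)$ nodes and edges.

\smallskip
(i) Fix $b\in\{0,1\}^n$. For $i\in I$, cut the path $a_{i0},\dots,a_{in}$ between $a_{i,j-1}$ and $a_{ij}$ whenever $j\in I\setminus\{i\}$ and $b_j=0$. The monomial of $e^I_{ij}$ vanishes at a cut, and it equals $a_{i,j-1}a_{ij}$ elsewhere.

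A \emph{configuration} $\kappa$ is a possible resulting segment $a_{is},\dots,a_{it}$, together with the value of $b_i$ if $s\le i\le t$. There are $O(n^3)$ configurations. The occurrence of $\kappa$ is a term in the variables $b_j$ with $j\in I\cap[s,t+1]$. These domains are intervals of $I$, so they form a $\beta$-acyclic hypergraph. Let $\theta_\kappa$ indicate that $\kappa$ occurs. By Theorem~\ref{th2}, or by~\cite{DKpb}, the convex hull of the vectors $(b,\theta)$ has a polynomial-size extended formulation.

For each $\kappa$, add a vector $y^\kappa\in\theta_\kappa P_\kappa$, where $P_\kappa$ is the multilinear polytope of the segment viewed as a path. This polytope is described by the McCormick inequalities and the variable bounds~\cite{Pad89}. Define $z_{a_{ij}}$ and $z_{e^I_{ij}}$ by summing the corresponding coordinates of $y^\kappa$ over the segments containing $a_{ij}$, respectively both $a_{i,j-1}$ and $a_{ij}$. Define $z_{\{a_{ii},b_i\}}$ by summing $y^\kappa_{a_{ii}}$ over the configurations that contain $a_{ii}$ and have $b_i=1$. Isolated nodes range over $[0,1]$.

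Every binary point of $\MP_{H_I}$ arises in this way. Conversely, given a solution, draw $b$ from a distribution with mean $(b,\theta)$. Then draw each occurring segment independently from a distribution with mean $y^\kappa/\theta_\kappa$. The expected vector of monomials is $z$, so $z\in\MP_{H_I}$.

\smallskip
(ii) Consider the affine function
\[
\Phi_I(z)=1-\sum_{i\in I}z_{a_{in}}+n\sum_{i\in I}\Big(z_{\{a_{ii},b_i\}}+\sum_{j=1}^n\big(z_{a_{ij}}-z_{e^I_{ij}}\big)\Big).
\]
At a binary point of $\MP_G$, each summand inside the large parentheses is $0$ or $1$. If one of them is $1$, then $\Phi_I\ge0$. If all vanish, then $a_{in}=1$ with $i\in I$ forces $b_i=0$ and $b_j=1$ for all $j\in I\setminus\{i\}$. This can happen for at most one $i$, so again $\Phi_I\ge0$. Hence $\Phi_I\ge0$ holds on every relaxation that is exact on $H_I$.

For $J\subseteq[n]$, let $z^J$ be the binary point of $\MP_G$ with $a_{ij}=1$ exactly when $i\in J$, and $b_j=1$ exactly when $j\notin J$. Then
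\[
\Phi_I(z^J)=1\ \text{ if } I\cap J=\emptyset,\qquad \Phi_I(z^J)=0\ \text{ if } |I\cap J|=1 .
\]
A relaxation of size $s$ thus gives at most $s+1$ rectangles, namely the supports of the rank-one matrices, that cover all $3^n$ disjoint pairs $(I,J)$ and contain no pair with $|I\cap J|=1$. Kaibel and Weltge~\cite{KW15} show that such a rectangle contains at most $2^n$ disjoint pairs. Therefore $s+1\ge(3/2)^n$.
\end{proof}

\end{document}
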